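# Complexity Measures of Sign Matrices: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the main results of Linial, Mendelson, Schechtman and Shraibman on four complexity measures of sign matrices. The central step is a balancing lemma, proved by one differentiation, which replaces both Forster's isotropic position and John's ellipsoid.

## 1. Introduction

How much geometry is needed to compare the different ways of factoring a sign matrix? One may ask for a factorization of the matrix itself or only of its sign pattern, and one may pay for the dimension of the vectors or for their length. This leads to four parameters: the rank, the dimension $d$ (or sign rank), the norm $\gamma_2$, and the margin complexity $mc$.

Linial, Mendelson, Schechtman and Shraibman [11] compared these parameters. Their main results are stated as a list in the introduction of [11], and we prove the whole list. Definitions are in Section 2, and $\log$ is to base 2.

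**Theorem 1.1.** *Let $m\ge n$. Every $m\times n$ sign matrix $A$ satisfies:*

- **(a)** $mc(A)^2\le\gamma_2(A)^2\le\operatorname{rank}(A)$.
- **(b)** *Both $d(A)$ and $mc(A)$ are at least*
$$\max\left\{\frac{mn}{\gamma_2^*(A)},\ \frac2\pi\cdot\frac{mn}{\|A\|_{\infty\to1}}\right\}.$$
- **(c)** $d(A)\le 1+\frac{\pi^2}{2}\,mc(A)^2\ln(mn)$.

*If $A$ is uniformly random, then:*

- **(d)** *With probability at least $1-(e/2)^{-2m}$, we have $mn/\|A\|_{\infty\to1}\ge\sqrt n/2$.*
- **(e)** *If $\mu$ is a median of $\gamma_2(A)$ and $M$ is a median of $\gamma_2^*(A)$, then for every $c>0$,*
$$\Pr\big(|\gamma_2(A)-\mu|\ge c\big)\le2e^{-c^2/16},\qquad \Pr\Big(\gamma_2(A)\le\frac{mn}M-\frac c{\sqrt m}\Big)\le2e^{-c^2/4}.$$

*Both gaps in (a) can be large:*

- **(f)** *For $n\ge3$, the $n\times n$ matrix $2I-J$ has rank $n$ and $\gamma_2\le3$. For infinitely many $n$, an explicit $n\times n$ sign matrix has $mc\le\log n$ and $\gamma_2\ge\frac12\sqrt{n/\log n}$.*

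The last gap is written in [11] as $mc=\log n$ and $\gamma_2=\Theta(\sqrt n/\log n)$. The argument there establishes $mc\le\log n$ and $\gamma_2=\Omega(\sqrt n/\log n)$, which (f) strengthens for the same matrices. Corollary 6.2 gives matrices that have both of the stated values asymptotically.

Table 1 shows what has changed. Every lemma we use is proved below.

| Part | Tool in [11] | Tool here |
|---|---|---|
| (a) | John's theorem | balancing lemma, $p\to\infty$ |
| (b), for $d$ | Forster's isotropic position | balancing lemma, $p=0$ |
| (b), (c) | Grothendieck's inequality, Johnson–Lindenstrauss lemma | random hyperplanes |
| (e) | Talagrand's inequality | bounded differences |
| (f) | the full Fourier spectrum of majority | one test matrix |

**Table 1.** The two proofs.

The deepest part is the lower bound on $d(A)$. Its proof in [11] rests on Forster's theorem [6] that vectors in general position can be made isotropic by a linear map followed by normalization. Later accounts of the spectral bound, such as [1], use the same theorem. Forster's iteration and Barthe's log-determinant method [4] for proving it are surveyed in [3].

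Our observation is that isotropy is unnecessary. It suffices that the normalized row vectors and the normalized column vectors have *the same* second moment matrix. This is the first-order condition for minimizing $\prod_{i,j}|x_i||y_j|$ over the factorizations of a fixed matrix without zero entries, and Cauchy–Schwarz shows that the minimum exists. No general position, determinant or iteration is needed.

We know of no earlier appearance of this two-sided argument, but it has familiar relatives. Minimizing a length over an orbit is the method of Kempf and Ness [9]. The one-sided sum of logarithms of lengths underlies Tyler's estimator [15]. The case $p=2$ of our lemma is the balanced factorization given by the singular value decomposition. The rank bound alone also follows quickly from the semidefinite dual formula of Lee, Shraibman and Špalek [10]. Other borrowed ideas are credited where they occur.

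## 2. Definitions and Basic Facts

### 2.1. Factorizations and norms

We write $|x|$ for Euclidean length, $J$ for an all-ones matrix, and $\langle W,B\rangle=\sum w_{ij}b_{ij}$. A *factorization* of a real matrix $B$ is a choice of vectors with $b_{ij}=\langle x_i,y_j\rangle$. Put
$$\gamma_2(B)=\min\max_{i,j}|x_i||y_j|,\qquad \gamma_2^*(W)=\max_{\gamma_2(B)\le1}\langle W,B\rangle,$$
where the minimum is over factorizations of $B$.

An optimal factorization can be scaled so that all squared lengths are at most $\gamma_2(B)$. Concatenating two such factorizations proves the triangle inequality for $\gamma_2$. Clearly, passing to a submatrix does not increase $\gamma_2$.

If $\gamma_2(B)\le1$, then $B=XY^t$, where all rows of $X$ and $Y$ have length at most 1. Hence $\langle W,B\rangle=\langle WY,X\rangle\le\|W\|_{2\to2}\|Y\|_F\|X\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. This gives the standard bound
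$$\gamma_2^*(W)\le\sqrt{mn}\,\|W\|_{2\to2}.\tag{1}$$

Finally, $\|A\|_{\infty\to1}$ is the maximum of $\langle A,R\rangle$ over the $2^{m+n-1}$ sign matrices $R$ of rank one.

### 2.2. Realizations and margins

A *realization* of a sign matrix $A$ consists of unit vectors $u_i,v_j$ with $a_{ij}\langle u_i,v_j\rangle>0$ for all $i,j$. Its *margin* is the minimum of these $mn$ numbers, and its *average margin* is their mean. The least dimension of a realization is $d(A)$, and the largest margin is $1/mc(A)$.

Normalizing vectors shows that
$$a_{ij}\langle x_i,y_j\rangle\ge1\ \text{ for all }i,j\quad\Longrightarrow\quad mc(A)\le\max_{i,j}|x_i||y_j|.\tag{2}$$
In particular $mc(A)\le\gamma_2(A)$, which is the first half of (a).

### 2.3. A tail estimate

We recall the bounded differences inequality [13], with its usual proof.

**Lemma 2.1.** *Let $f$ be a function of $N$ independent, finitely valued random variables. Suppose that changing one variable changes $f$ by at most 1. Then for $t\ge0$ and $a\le b$,*
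$$\Pr(f\ge\mathbb Ef+t)\le e^{-2t^2/N},\tag{3}$$
$$\Pr(f\le a)\Pr(f\ge b)\le e^{-(b-a)^2/N}.\tag{4}$$

**Proof.** Reveal the variables one at a time, and write $f-\mathbb Ef$ as the sum of the $N$ increments of the conditional expectation. Given the past, an increment $\Delta$ has mean zero and lies in an interval of length 1. The second derivative of $\lambda\mapsto\ln\mathbb Ee^{\lambda\Delta}$ is the variance of a distribution on this interval, so it is at most $1/4$. Thus $\mathbb Ee^{\lambda\Delta}\le e^{\lambda^2/8}$ given the past, and $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{N\lambda^2/8}$. Markov's inequality with $\lambda=4t/N$ gives (3).

For (4), apply (3) to $f$ with $t=(b-\mathbb Ef)_+$ and to $-f$ with $s=(\mathbb Ef-a)_+$. Then use $2s^2+2t^2\ge(s+t)^2\ge(b-a)^2$. ∎

## 3. Margins and Random Hyperplanes

Deriving bounds from the average margin is Forster's scheme [6]; see also [8]. We combine it with hyperplane rounding, as in Goemans and Williamson [7].

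Given a realization of $A$, take a standard Gaussian vector $g$ and form the rank-one sign matrix $R$ with entries
$$r_{ij}=\operatorname{sign}\langle g,u_i\rangle\,\operatorname{sign}\langle g,v_j\rangle.$$
The hyperplane $g^\perp$ separates two vectors at angle $\theta$ with probability $\theta/\pi$. Therefore
$$\mathbb E\,a_{ij}r_{ij}=\frac2\pi\arcsin|\langle u_i,v_j\rangle|\ge\frac2\pi|\langle u_i,v_j\rangle|.\tag{5}$$

**Lemma 3.1.** *If $A$ has a realization with average margin at least $\alpha$, then $\gamma_2^*(A)\ge\alpha mn$ and $\|A\|_{\infty\to1}\ge\frac2\pi\alpha mn$.*

**Proof.** The matrix $B=(\langle u_i,v_j\rangle)$ has $\gamma_2(B)\le1$ and $\langle A,B\rangle\ge\alpha mn$. By (5), $\|A\|_{\infty\to1}\ge\mathbb E\langle A,R\rangle\ge\frac2\pi\alpha mn$. ∎

Taking $\alpha=1/mc(A)$ proves (b) for $mc$. The same matrix $R$ can replace the random projection of [2].

**Proof of (c).** Use a realization of margin $1/mc(A)$, and put $\delta=2/(\pi\,mc(A))$. Let $B$ be the sum of $N$ independent copies of $R$. Then $\operatorname{rank}(B)\le N$, and $\mathbb E\,a_{ij}b_{ij}\ge N\delta$ by (5). Applying (3) to $-a_{ij}b_{ij}/2$ gives
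$$\Pr(a_{ij}b_{ij}\le0)\le e^{-N\delta^2/2}.$$
Take $N$ to be the least integer greater than $2\delta^{-2}\ln(mn)$. With positive probability all $mn$ signs are correct, so $d(A)\le N$. ∎

## 4. Rank and the Dimension of a Realization

### 4.1. The balancing lemma

**Lemma 4.1.** *Let $B$ be a real matrix of rank at most $d$ with no zero entry, and let $p\ge0$. Then $B$ has a factorization in $\mathbb R^d$ for which the numbers $z_{ij}=|x_i||y_j|$ satisfy*
$$\sum_{i,j}z_{ij}^p\ \le\ d\sum_{i,j}z_{ij}^{p-2}\,b_{ij}^2.\tag{6}$$

**Proof.** Let $\varphi(z)=z^p/p$ if $p>0$, and $\varphi(z)=\ln z$ if $p=0$. Among all factorizations of $B$ in $\mathbb R^d$, choose one that minimizes $\sum\varphi(z_{ij})$.

The minimum exists. By Cauchy–Schwarz, $z_{ij}\ge|b_{ij}|>0$, so every term is bounded below. Since $\varphi(z)\to\infty$ as $z\to\infty$, every $z_{ij}$ stays bounded along a minimizing sequence. Rescale each factorization so that $|x_1|=1$. Then $|y_j|=z_{1j}$ and $|x_i|=z_{i1}/z_{11}$ are bounded, and a subsequence converges to a minimizer.

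At the minimizer, put $u_i=x_i/|x_i|$ and $v_j=y_j/|y_j|$. Fix a unit vector $w$. Multiply the $w$-component of every $x_i$ by $e^t$, and that of every $y_j$ by $e^{-t}$. This preserves each $\langle x_i,y_j\rangle$. At $t=0$, the derivative of $\ln z_{ij}$ is $\langle u_i,w\rangle^2-\langle v_j,w\rangle^2$. Since $z\varphi'(z)=z^p$, minimality gives
$$\sum_{i,j}z_{ij}^p\big(\langle u_i,w\rangle^2-\langle v_j,w\rangle^2\big)=0.\tag{7}$$

Now draw $(i,j)$ with probability proportional to $z_{ij}^p=|x_i|^p|y_j|^p$. The indices $i$ and $j$ are independent. As (7) holds for every $w$, the symmetric matrices $\mathbb E\,u_iu_i^t$ and $\mathbb E\,v_jv_j^t$ are equal. Their common value $S$ has trace 1, so
$$\mathbb E\langle u_i,v_j\rangle^2=\operatorname{tr}(S^2)\ge\frac{(\operatorname{tr}S)^2}{d}=\frac1d.$$
Since $\langle u_i,v_j\rangle=b_{ij}/z_{ij}$, this is (6). ∎

### 4.2. Two choices of the exponent

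**Proof of (b) for $d$.** Let $B$ have the sign pattern of $A$ and rank at most $d=d(A)$. Apply Lemma 4.1 with $p=0$. The normalized vectors realize $A$, and
$$\sum_{i,j}|\langle u_i,v_j\rangle|\ge\sum_{i,j}\langle u_i,v_j\rangle^2\ge\frac{mn}d.$$
Now apply Lemma 3.1 with $\alpha=1/d$. ∎

**Proof of the rank bound in (a).** Apply Lemma 4.1 with $B=A$, $d=\operatorname{rank}(A)$ and $p>2$. Define $q>0$ by $q^p=\frac1{mn}\sum z_{ij}^p$. Since $a_{ij}^2=1$, inequality (6) and the power mean inequality give $q^p\le d\,q^{p-2}$. Hence
$$\gamma_2(A)\le\max_{i,j}z_{ij}\le(mn)^{1/p}q\le(mn)^{1/p}\sqrt d.$$
Let $p\to\infty$. ∎

## 5. Random Matrices and Concentration

Part (d) is the usual union bound, as in [11].

**Proof of (d).** Apply (3) to $\langle A,R\rangle/2$ for each rank-one sign matrix $R$. For $\lambda>0$ this gives
$$\Pr\big(\|A\|_{\infty\to1}\ge\lambda m\sqrt n\big)\le2^{m+n-1}e^{-\lambda^2m/2}\le\tfrac12\big(4e^{-\lambda^2/2}\big)^m.\tag{8}$$
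Take $\lambda=2$. ∎

For concentration we work with $\gamma_2^2$ and reveal whole columns. The $\gamma_2$ case of the next lemma is contained in [12, Lemma 2.6].

**Lemma 5.1.** *Let $f$ be $\gamma_2^2$ or $mc^2$. If a sign matrix $A'$ is obtained from $A$ by appending one column or one row, then $f(A)\le f(A')\le f(A)+1$.*

**Proof.** The first inequality follows by restriction. For the second, take an optimal factorization or realization, scaled so that $|x_i|^2\le f(A)$, $|y_j|\le1$ and $a_{ij}\langle x_i,y_j\rangle\ge1$. For $\gamma_2$, the last inequality is an equality.

Let the new column be $(s_i)$. Use $(x_i,s_i)$ for the rows, $(y_j,0)$ for the old columns, and $(0,1)$ for the new column. The claim follows from the definition of $\gamma_2$, or from (2). The case of a row is symmetric. ∎

**Proof of the first inequality in (e).** For $\lambda=\sqrt3$, the right side of (8) is less than $1/2$. By (a) and (b), with probability greater than $1/2$,
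$$\gamma_2(A)^2\ge mc(A)^2\ge\frac{4n}{3\pi^2}>\frac n8.$$
Thus $\mu^2\ge n/8$.

By Lemma 5.1, replacing one of the $n$ columns changes $\gamma_2^2$ by at most 1. Also, $|\gamma_2-\mu|\ge c$ implies $|\gamma_2^2-\mu^2|\ge c\mu$. Applying (4) on each side of the median $\mu^2$ yields
$$P:=\Pr\big(|\gamma_2(A)-\mu|\ge c\big)\le4e^{-c^2\mu^2/n}\le4e^{-c^2/8}.$$
Since $P\le1$, we get $P\le\sqrt P\le2e^{-c^2/16}$. ∎

The same proof shows that $mc$ obeys this bound around its own median. For the second inequality we use the sets chosen in [11], for which ordinary Hamming distance suffices.

**Proof of the second inequality in (e).** Let $\mathcal B$ be the set of sign matrices with $\gamma_2^*\le M$, so that $\Pr(\mathcal B)\ge1/2$. For $B\in\mathcal B$, part (a) gives $mn=\langle B,B\rangle\le M\sqrt n$. Hence $M\ge m\sqrt n$.

Suppose that $\gamma_2(A)\le mn/M-c/\sqrt m$, and that $A$ differs from some $B\in\mathcal B$ in $\ell$ entries. Then
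$$mn-2\ell=\langle A,B\rangle\le M\gamma_2(A)\le mn-c\sqrt{mn}.$$
So the Hamming distance $f(A)$ from $A$ to $\mathcal B$ is at least $c\sqrt{mn}/2$. Apply (4) to $f$ with $N=mn$, $a=0$ and $b=c\sqrt{mn}/2$. ∎

## 6. Gaps Between the Measures

The matrix $2I-J$ has eigenvalues $2$ and $2-n$, and $\gamma_2(2I-J)\le2\gamma_2(I)+\gamma_2(J)\le3$. This proves the first half of (f).

### 6.1. The majority matrix

Let $k=2h+1\ge3$ and $n=2^k$. Following [11], let $A_k$ have entries $\operatorname{sign}\langle x,y\rangle$ for $x,y\in\{\pm1\}^k$. The next claim completes the proof of Theorem 1.1.

**Claim 6.1.** *We have $mc(A_k)\le k$ and $\gamma_2(A_k)\ge\frac12\sqrt{n/k}$.*

This order of magnitude also follows from the known Fourier expansion of majority [14, Section 5.3 and its exercises]. From that computation we borrow the passage to the middle layer. We then avoid the expansion by testing against a complex form of the complete quadratic function of [5].

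**Proof.** The inner products $\langle x,y\rangle$ are odd integers, so (2) gives $mc(A_k)\le k$.

For $x,y\in\{\pm1\}^{2h}$, put
$$E_{xy}=\tfrac12\Big(\operatorname{sign}(\langle x,y\rangle+1)-\operatorname{sign}(\langle x,y\rangle-1)\Big).$$
This is half the difference of two submatrices of $A_k$, so $\gamma_2(E)\le\gamma_2(A_k)$. The entry $E_{xy}$ is 1 if $x$ and $y$ have Hamming distance $h$, and 0 otherwise.

Let $\omega=\sqrt{-1}$ and
$$U=\begin{pmatrix}1&\omega\\ \omega&1\end{pmatrix}^{\otimes2h},\qquad\text{so that}\quad U_{xy}=\omega^{\operatorname{dist}(x,y)}.$$
Each factor is $\sqrt2$ times a unitary matrix. Hence $W=\operatorname{Re}(\omega^{-h}U)$ has $\|W\|_{2\to2}\le2^h$. Moreover, $W$ equals 1 on the support of $E$. By (1),
$$4^h\binom{2h}h=\langle W,E\rangle\le4^h\,2^h\,\gamma_2(E).$$
Since $\binom{2h}h\ge4^h/(2\sqrt h)$, we obtain $\gamma_2(A_k)\ge2^h/(2\sqrt h)\ge\frac12\sqrt{n/k}$. ∎

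### 6.2. Prescribing both values

Claim 6.1 shows that $\gamma_2(A_k)$ is in fact larger than the order $\sqrt n/\log n$ stated in [11]. The stated values can be reached by padding.

**Corollary 6.2.** *For infinitely many $n$ there is an $n\times n$ sign matrix with*
$$mc=\log n-o(1)\qquad\text{and}\qquad\gamma_2=(1+o(1))\frac{\sqrt n}{\log n}.$$

**Proof.** Let $k$ be large and odd. Put $\gamma=\gamma_2(A_k)$, $n=\lceil\gamma^2k^2\rceil$ and $L=\log n$. By Claim 6.1 and (a), $k2^k/4\le n\le k^22^k$, so $k\le L\le k+2\log k$.

Let $H$ be a Sylvester–Hadamard matrix of order $q$, where $L^2<q\le2L^2$. By (b) and (1), $mc(H)\ge\sqrt q>L$. Pass from $A_k$ to
$$\begin{pmatrix}A_k&J\\ J&H\end{pmatrix}$$
by appending $q$ rows and $q$ columns one at a time. Let $A'$ be the last matrix in this sequence with $mc\le L$. By Lemma 5.1,
$$L^2-1<mc(A')^2\le L^2,\qquad \gamma^2\le\gamma_2(A')^2\le\gamma^2+2q.$$
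Both dimensions of $A'$ are at most $2^k+q\le n$. Repeat rows and columns until the matrix is $n\times n$, which changes neither parameter. Finally, $q=o(\gamma^2)$ and $\gamma=(1+o(1))\sqrt n/L$. ∎

## 7. Further Questions

The arguments above leave two questions unanswered.

- Can an $n\times n$ sign matrix have $mc=O(\log n)$ and $\gamma_2=\Omega(\sqrt n)$?
- Section 5 bounds the fluctuations of $mc$ for a random matrix by $O(1)$. What is their true order?
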